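# Enumerating Disjoint Dense Subgraphs without Padding Takes $\Theta(\log\log n)$ Semi-Streaming Passes

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A standard way to list the dense parts of a graph is to find an approximately densest subgraph, delete its nodes, and repeat until no edge remains. The first subgraph can be found in one pass over the edges. We study the cost of the whole list in simple unweighted graphs. We give a randomized algorithm with $O(\log\log n)$ passes and $n\cdot\mathrm{poly}(\log n/\epsilon)$ bits of memory in which every set has density and minimum degree at least $1/(1+\epsilon)$ times the maximum density of the remaining graph. Our main result is a matching lower bound. With $n\cdot\mathrm{polylog}\,n$ bits, $\Omega(\log\log n)$ passes are needed to meet the minimum degree guarantee within any constant factor. With $n\cdot\mathrm{poly}(\log n/\epsilon)$ bits, they are needed for the density guarantee alone when $\epsilon=2^{-(\log n)^{\delta}}$, for any fixed $0<\delta\le 2/3$. The density guarantee alone at constant $\epsilon$ remains open.

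## 1. INTRODUCTION

A network usually contains many dense regions, and an analyst looking for communities or spam wants more than one of them. The usual procedure extracts a dense subgraph, removes it, and starts again on what is left [10, 22].

Bahmani, Kumar, and Vassilvitskii [9] showed that a $(2+2\epsilon)$-approximate densest subgraph can be found in $O(\log_{1+\epsilon}n)$ passes. In Section 6 of their paper they remark that the algorithm can be iterated to enumerate node-disjoint subgraphs, each approximately densest in the residual graph. They do not examine what this costs. The problem of finding one subgraph has since been solved in a single pass, with factor $1+\epsilon$ and $\tilde O(n/\epsilon^2)$ memory [13, 18]. We ask how far the enumeration can be improved.

The single-pass algorithms sample edges at a rate suited to the current maximum density. Deleting nodes can expose a much sparser graph, about which the sample says nothing. A sample that is $K$ times larger lasts until the density has fallen by a factor of about $K$. With near-linear memory, repeated sampling therefore takes $O(\log n/\log\log n)$ passes.

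### 1.1 Two guarantees

An enumeration is *approximate* if each set has density close to the residual optimum. This is the guarantee mentioned in [9]. It allows a set to be padded with unrelated nodes, even with a whole community that then never appears on its own in the list.

An enumeration is *cohesive* if every node has, inside its own set, degree at least a fixed fraction of the residual optimum. This rules out padding. Exact densest subgraphs are cohesive, as are the sets returned by Charikar's greedy algorithm [12]. So is any approximately densest set whose density cannot be increased by dropping one node.

### 1.2 Our contributions

All results concern simple unweighted graphs, randomized algorithms, and enumerations that continue until no edge is left.

*(1) An algorithm.* An enumeration that meets both guarantees with factor $1+\epsilon$ can be computed in $2k$ passes with $n^{1+1/(2^k-1)}\cdot\mathrm{poly}(\log n/\epsilon)$ bits (Theorem 7). Near-linear memory thus needs only $O(\log\log n)$ passes.

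*(2) A tight bound for cohesive enumeration.* For any constant factor, $p$ passes require $n^{1+2^{-O(p)}}$ bits, for $p$ up to a small multiple of $\log\log n$ (Theorem 8). The pass complexity with $n\cdot\mathrm{polylog}\,n$ bits is therefore $\Theta(\log\log n)$.

*(3) A bound for approximate enumeration.* For $2^{-(\log n)^{2/3}}\le\epsilon\le 1/\log n$, a $(1+\epsilon)$-approximate enumeration with $n\cdot\mathrm{poly}(\log n/\epsilon)$ bits requires $\Omega(\log\log(1/\epsilon))$ passes (Corollary 9). This is tight for $\epsilon=2^{-(\log n)^\delta}$ with fixed $0<\delta\le2/3$. The same memory finds the first subgraph in one pass.

The main difficulty in the lower bound is that a graph has many valid enumerations. An algorithm may take only part of a dense subgraph, and may choose the part so as to make the rest of its work easy. We build a gadget that forces almost all of a prescribed set to be deleted, whatever choices are made. Such gadgets, placed at decreasing densities, make every valid enumeration follow a hidden system of pointers.

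## 2. RELATED WORK

After [9], Bahmani, Goel, and Munagala [8] obtained factor $1+\epsilon$ with a primal-dual method. Bhattacharya et al. [11] estimated the density within $2+\epsilon$ in one pass, and McGregor et al. [18] and Esfandiari et al. [13] reached $1+\epsilon$. Mitrović and Pan [19] recently gave a single-pass algorithm for directed graphs. These results concern one subgraph. Assadi et al. [6] proved a polynomial pass lower bound for exact cores and degeneracy, a problem whose approximate version is easy. We know of no earlier pass lower bound for approximate or cohesive enumeration with near-linear memory.

**Algorithmic techniques.** Our subroutine uses the proportional allocation rule of Agrawal et al. [1], and Lemma 4 is a version of their invariant. Sampling nodes to reduce a degree parameter polynomially in each phase is a known route to $O(\log\log n)$ phases; see Ahn et al. [2] and, for cores, Ghaffari et al. [15]. We add a trimming step that gives the degree guarantee for every node.

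**Lower bound techniques.** The closest results are the tight $\Theta(\log\log n)$ pass bounds for maximal independent set [7] and for approximate matching in dynamic streams [5]. As in [7], we nest graphs with many large induced matchings. Such graphs go back to Ruzsa and Szemerédi [21] and were brought to streaming by Goel et al. [16]. Ours is a variant of the geometric constructions in [3, 14]. Lemma 10 is a pointer chasing argument in the style of [17, 20], and our gadget is made of random Cayley graphs [4].

## 3. PRELIMINARIES

Let $G=(V,E)$ be a simple undirected graph on $n$ nodes. For nonempty $S\subseteq V$, write $E(S)$ for the edges inside $S$, $\deg_S(v)$ for the number of neighbors of $v$ in $S$, and $\rho(S)=|E(S)|/|S|$. Let $\rho^*(R)$ be the maximum of $\rho(S)$ over nonempty $S\subseteq R$, with $\rho^*(\emptyset)=0$. We write $\log$ for the binary logarithm.

DEFINITION 1 (ENUMERATION). *An* enumeration *is a sequence of disjoint nonempty sets $S_1,S_2,\ldots\subseteq V$. Its* residuals *are the sets $R_j=V\setminus(S_1\cup\dots\cup S_{j-1})$. The sequence ends exactly when the residual contains no edge.*

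DEFINITION 2 (GUARANTEES). *An enumeration is $\alpha$-*approximate *if $\rho(S_j)\ge\rho^*(R_j)/\alpha$ for all $j$. A node $v\in S_j$ is $\alpha$-*loose *if $\deg_{S_j}(v)<\rho^*(R_j)/\alpha$. The enumeration is $\alpha$-*cohesive *if it has no $\alpha$-loose node.*

The next lemma lets one lower bound serve both guarantees.

LEMMA 3. *A $(1+\epsilon)$-approximate enumeration has at most $2\epsilon n$ nodes that are $2$-loose.*

PROOF. Let $Y$ be the set of $2$-loose nodes of $S_j$ and let $\rho=\rho^*(R_j)>0$. Then
$$\frac{\rho|S_j|}{1+\epsilon}\le|E(S_j)|\le\rho|S_j\setminus Y|+\frac{\rho|Y|}{2},$$
so $|Y|\le2\epsilon|S_j|$. Now sum over $j$. □

**The model.** The nodes are known in advance. The edges arrive once per pass, in a fixed adversarial order. The output takes $O(n\log n)$ bits and is held in memory at the end. An algorithm must succeed with probability at least $2/3$ on every input. The lower bound allows unlimited time and free random bits.

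## 4. ALGORITHM

We first describe a procedure in which each node repeatedly needs only an estimate of a sum over its neighbors (Section 4.1). We then simulate many calls to it in two passes (Section 4.2). We may assume that $n$ is large and $1/n\le\epsilon\le1/2$, since for smaller $\epsilon$ the graph fits in memory.

### 4.1 Extracting one set

For $Y\subseteq X$, let $\partial_X(Y)$ be the number of edges of $E(X)$ with an endpoint in $Y$. Call $X$ *$(\theta,b)$-solid* if $\partial_X(Y)\ge\theta(|Y|-b)$ for all $Y\subseteq X$. A nonempty $(\theta,0)$-solid set has density and minimum degree at least $\theta$. A densest subset $X$ of $R$ is $(\rho^*(R),0)$-solid, because $|E(X\setminus Y)|\le\rho^*(R)|X\setminus Y|$.

Set
$$J=\lceil3\log n\rceil,\quad\gamma=\frac{\epsilon}{2J},\quad\eta=\frac{\gamma}{16},\quad w=\Big\lceil\frac{\ln(8n/\eta)}{\eta}\Big\rceil,\quad K=\Big\lceil\frac{8\ln n}{\gamma}\Big\rceil,\quad T=Kw+1.$$
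Each node $v$ of the current set $S$ has an integer *height* $h_v$. Its *share* of an edge $uv\in E(S)$ is $e^{\eta h_v}/(e^{\eta h_u}+e^{\eta h_v})$, and its *load* $a_v$ is the sum of its shares.

---

**Algorithm 1** Extracting a set at density $d$.

**Require:** $R\subseteq V$ and $d\ge1/4$

1. $S\leftarrow R$
2. **for** $j=1,\dots,J$ **do**
3. &emsp; $\theta\leftarrow de^{-(2j-1)\gamma}$, and $h_v\leftarrow0$ for all $v\in S$
4. &emsp; **repeat** $T$ times, simultaneously for all $v\in S$:
5. &emsp;&emsp; raise $h_v$ by 1 if the estimate of $a_v$ is below $\theta$, and otherwise lower it by 1
6. &emsp; pick $i\in\{1,\dots,K\}$ uniformly and set $S\leftarrow\{v\in S: h_v<iw\}$
7. **return** $S$

---

A raise is *valid* if $a_v\le e^{\eta}\theta$, and a lowering is valid if $a_v\ge e^{-\eta}\theta$. In this subsection all moves are assumed valid. Note that $\theta\ge1/8$. Hence, if the heights of two adjacent nodes differ by more than $w$, the lower node has share at most $e^{-\eta w}\le\eta\theta/n$.

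LEMMA 4. *At line 6, $h_v>-T$ implies $a_v\le e^{3\eta}\theta$, and $h_v<T$ implies $a_v\ge e^{-3\eta}\theta$.*

PROOF. In one step, $h_v-h_u$ either stays fixed or changes by 2 in the direction in which $v$ moves. So a raise multiplies $a_v$ by a factor in $[1,e^{2\eta}]$, and a lowering by a factor in $[e^{-2\eta},1]$. If $h_v>-T$, then $v$ was raised at least once. Its load was at most $e^{3\eta}\theta$ after the last raise and has not grown since. The other statement is symmetric. □

LEMMA 5. *The following hold at line 6.*

*(a) If $X\subseteq S$ is $(e^\gamma\theta,b)$-solid, then at most $4b/\gamma$ nodes of $X$ have nonnegative height.*

*(b) If $S$ is $(e^\gamma\theta,b)$-solid, then the new set is $(e^{-\gamma}\theta,b')$-solid for an integer $b'\ge0$ with $\mathbb E[b']\le b/2$.*

PROOF. (a) Let $Y_i=\{v\in X:h_v\ge-iw\}$ for $0\le i\le K$. For $i<K$, an edge of $E(X)$ that touches $Y_i$ gives a share of at most $\eta\theta/n$ to nodes outside $Y_{i+1}$. By Lemma 4,
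$$e^\gamma\theta(|Y_i|-b)\le\partial_X(Y_i)\le e^{3\eta}\theta|Y_{i+1}|+\eta\theta|Y_i|\le e^{\gamma/4}\theta|Y_{i+1}|.$$
Suppose $|Y_0|>4b/\gamma$. Then $|Y_i|-b\ge(1-\gamma/4)|Y_i|\ge e^{-\gamma/2}|Y_i|$, so $|Y_{i+1}|\ge e^{\gamma/4}|Y_i|$. As $Y_0$ is nonempty, $|Y_K|\ge n^2$, which is impossible.

(b) Let $b'$ be the number of nodes with height in $[(i-1)w,iw)$, where $i$ is the chosen index. By (a), $\mathbb E[b']\le4b/(\gamma K)\le b/2$. Every other surviving node is more than $w$ below all discarded nodes. Its shares of the surviving edges therefore total at least $(e^{-3\eta}-\eta)\theta\ge e^{-\gamma}\theta$. Summing these shares over a subset $Y$ of the new set proves the claim. □

LEMMA 6. *The output $S$ of Algorithm 1 satisfies $\rho^*(R\setminus S)<d$. With probability at least $1-n^{-2}$ it is $(e^{-\epsilon}d,0)$-solid.*

PROOF. By Lemma 5(a), a $(d,0)$-solid subset of $R$ has only negative heights at each execution of line 6, so it is contained in the output. If $\rho^*(R\setminus S)\ge d$, a densest subset of $R\setminus S$ would contradict this.

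The initial set is trivially $(d,n)$-solid. By Lemma 5(b), after $j$ rounds the set is $(de^{-2j\gamma},b_j)$-solid with $\mathbb E[b_j]\le n2^{-j}$. Since $b_J$ is a nonnegative integer, Markov's inequality completes the proof. □

### 4.2 The full enumeration

THEOREM 7. *For $0<\epsilon\le1$ and every integer $k\ge1$, an enumeration of a simple unweighted graph that is both $(1+\epsilon)$-approximate and $(1+\epsilon)$-cohesive can be computed, with probability at least $2/3$, in $2k$ passes and $n^{1+1/(2^k-1)}\cdot\mathrm{poly}(\log n/\epsilon)$ bits.*

PROOF. We obtain the factor $e^{2\epsilon}$; running with $\epsilon/3$ then gives the statement. We may take $k\le\lceil\log\log n\rceil$, since at that value $n^{1/(2^k-1)}=O(1)$.

Start with $R=V$. Call Algorithm 1 for $d=ne^{-\epsilon},ne^{-2\epsilon},\dots$, ending with the first value that is at most $1/2$. After each call, list the output if it is nonempty and delete it from $R$. By Lemma 6, $\rho^*(R)<e^\epsilon d$ before each call. With probability $1-o(1)$, every listed set has density and minimum degree at least $e^{-\epsilon}d\ge e^{-2\epsilon}\rho^*(R)$. At the end $\rho^*(R)<1/2$, so no edge remains. All the calls together take $\tau=\mathrm{poly}(\log n/\epsilon)$ simultaneous steps.

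**Estimates.** Let $\mu=n^{1/(2^k-1)}$ and $D_i=(\mu n)^{2^{-i}}/\mu$. Then $D_0=n$, $D_k=1$, and $D_{i-1}=\mu D_i^2$. Epoch $i$ consists of the calls with $D_i\le d<D_{i-1}$, and epoch $k$ also takes those with $d<1$. Throughout epoch $i$ we have $\theta\ge D_i/8$.

Each step of epoch $i$ has its own sample, containing every node independently with probability $q=\min\{1,c\ln n/(\eta^2D_i)\}$, where $c$ is a large constant. We estimate $a_v$ by $1/q$ times the sum of the shares of $v$ on edges to sampled nodes. The sample is independent of the state before the step, and shares lie in $[0,1]$. If $q=1$ the estimate is exact. Otherwise, by the Chernoff bound, a move is invalid with probability $\exp(-\Omega(\eta^2q\theta))=n^{-\Omega(c)}$. So with probability $1-o(1)$ the process agrees with the one in which invalid moves are corrected, and Section 4.1 applies to that process.

**Two passes per epoch.** Draw the samples and the indices for line 6 at the start of the epoch. Let $U$ be the union of the samples. In the first pass, store $E(R\cap U)$. Since $\rho^*(R)\le2D_{i-1}$, its expected size is at most
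$$2nD_{i-1}(\tau q)^2\le n\mu\cdot\mathrm{poly}(\log n/\epsilon).$$
Abort if this bound is exceeded by a factor of $20k$. Over all epochs this has probability at most $1/20$.

The moves of a node depend only on its own state, the indices, and the states of its sampled neighbors. The stored edges thus determine the history of every node of $U$ throughout the epoch. In the second pass, each node counts, for every step and every height, its neighbors that are sampled for that step, lie in $S$, and have that height. These $O(\tau T)$ counters let the node reconstruct its own history, including the output set to which it belongs. □

## 5. LOWER BOUNDS

Notation in this section is independent of Section 4.

THEOREM 8. *For every $\alpha\ge1$ there is a constant $A>1$ with the following property. Let $H\le\log n$ and $p\ge1$ satisfy $A^p\le H^{1/4}$. Suppose that a $p$-pass algorithm outputs, on every simple $n$-node graph and with probability at least $2/3$, an enumeration with at most $2^{-H^{2/3}}n$ nodes that are $\alpha$-loose. Then it uses at least $n\cdot2^{H/A^p}$ bits.*

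COROLLARY 9. *(a) For every constant $\alpha>1$, computing an $\alpha$-cohesive enumeration with $n\cdot\mathrm{polylog}\,n$ bits takes $\Theta(\log\log n)$ passes.*

*(b) For $2^{-(\log n)^{2/3}}\le\epsilon\le1/\log n$, computing a $(1+\epsilon)$-approximate enumeration with $n\cdot\mathrm{poly}(\log n/\epsilon)$ bits takes $\Omega(\log\log(1/\epsilon))$ passes. For $\epsilon=2^{-(\log n)^\delta}$ with fixed $0<\delta\le2/3$, it takes $\Theta(\log\log n)$ passes.*

PROOF. The upper bounds follow from Theorem 7. By Theorem 8, $\lfloor\log H/(4\log A)\rfloor$ passes require $n2^{H^{3/4}}$ bits. For (a), take $H=\log n$. For (b), take $\alpha=2$ and $H=(\log(1/(2\epsilon)))^{3/2}$, and apply Lemma 3. The available memory is then only $n2^{O(H^{2/3})}$. □

To prove Theorem 8, we state a hard pointer problem (Section 5.1) and build the deletion gadget (Section 5.2). We then encode the pointers in a graph (Section 5.3) and recover them from any enumeration (Section 5.4). From now on $\alpha$ is fixed, and "loose" means $\alpha$-loose.

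### 5.1 Pointers in a forest

Consider a forest with levels $0,\dots,L$, where $L=p+1$. Its elements are called *units*. Level $i$ has $m_i$ units, all with the same number of children, and a set $\mathcal A_i$ of $t_i$ possible *addresses*.

Each unit $c$ at level $i\ge1$ has a table $f_c:\mathcal A_{i-1}\to\mathcal A_i$. All table entries are independent and uniform. The addresses at level 0 are fixed, and a unit $c$ with parent $g$ has address $a_c=f_c(a_g)$. Let $F_i$ denote the tables of level $i$. The stream consists of $L$ segments, determined by $F_L,F_{L-1},\dots,F_1$ respectively, in this order.

LEMMA 10. *Let $\Phi=\min_{i\ge1}m_it_{i-1}$ and $B=pLM+\sum_im_i\log t_i$. For any $p$-pass algorithm with $M$ bits, the expected fraction of level-$L$ addresses that can be guessed from its final state is at most $1/t_L+p\sqrt{B/\Phi}$.*

PROOF. Fix the random bits. Let $Z_r$ consist of the memory states at the ends of all segments in the first $r$ passes, together with the addresses at levels up to $r$. For $r<p$, let $Z'_r$ consist of $Z_r$ and the states at the ends of the segments $F_L,\dots,F_{r+2}$ in pass $r+1$. Fixing either variable imposes a separate condition on each $F_i$, so the $F_i$ remain independent. The entropy of $Z'_r$ is at most $B$.

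Let $\delta_r$ be the expected total variation distance from uniform of $a_c$ given $Z_r$, averaged over the units $c$ of level $r+1$. Then $\delta_0=0$. Take a unit $c$ at level $r+2$ with parent $g$. We use two facts.

- Given $Z_r$, the variable $Z'_r$ depends only on $F_{r+2},\dots,F_L$, and $a_g$ only on $F_{r+1}$. So $a_g$ has the same law given $Z'_r$ as given $Z_r$.
- Given $Z'_r$, the variable $Z_{r+1}$ depends only on $F_1,\dots,F_{r+1}$. So $f_c$ has the same law given $Z_{r+1}$ as given $Z'_r$.

Let $\phi(c,a)\in[0,1]$ be the distance from uniform of $f_c(a)$ given $Z'_r$. The two facts yield
$$\delta_{r+1}=\mathbb E\,\mathrm{avg}_c\,\phi(c,a_g)\le\delta_r+\mathbb E\,\mathrm{avg}_{c,a}\,\phi(c,a).$$
The entries are independent, so $\sum_{c,a}I(f_c(a);Z'_r)\le B$. By Pinsker's and Jensen's inequalities, the last term is at most $\sqrt{B/\Phi}$. Hence $\delta_p\le p\sqrt{B/\Phi}$. The lemma follows because the final state is part of $Z_p$. □

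### 5.2 Forcing a deletion

We want a *pool* of nodes whose presence forces a *target* set to be deleted. A complete bipartite graph fails, because the enumeration can take the whole pool with only part of the target. We use pool layers of decreasing degree, so that they can only be used up one at a time.

Let $\beta$ be the least power of two that is at least $8\alpha$, and let $\kappa=1/(16\beta\ln\beta)$. Let $d\le u$ be powers of two, with $d$ large in terms of $\alpha$ and $\log u\le d^{1/4}$. Put $g=\lfloor(\log_\beta d)/8\rfloor$ and $\lambda=d^{2/3}$.

A *gate of size $u$ and degree $d$* has a target $X$, identified with a subset of $\mathbb Z_2^{\log u}$. Its pool consists of copies $P_1,\dots,P_g$ of this group, and possibly further nodes that get no edges in the gate. A node $y\in P_i$ is adjacent to $x\in X$ if $x+y\in I_i$. Here $I_i$ is a set of $d_i=d\beta^{-i}$ group elements over which every nontrivial character sums to at most $\lambda$ in absolute value. Such a set exists: by Hoeffding's inequality for sampling without replacement, a random one fails with probability at most $2u\exp(-d^{1/3}/2)<1$.

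All degrees in the gate are at most $d$. Write $\deg(y,Z)$ for the number of gate edges from $y$ to $Z\subseteq X$. Parseval's identity gives
$$\sum_{y\in P_i}\Big(\deg(y,Z)-\frac{d_i|Z|}{u}\Big)^2\le\lambda^2|Z|.\tag{5.1}$$

LEMMA 11. *Let $R$ be a residual of an enumeration of a graph containing the gate. Call a pool node* sound *if it lies in $R$, is not loose, and all its edges in $E(R)$ belong to the gate. Suppose at most $u/16$ pool nodes are unsound. Then every residual $R'\subseteq R$ with $\rho^*(R')\le\sqrt d$ has $|X\cap R'|\le d^{-\kappa}u$.*

PROOF. Let $\zeta=(1-1/\beta)^{g-1}$. For large $d$ we have $d^{-1/8}\le\zeta\le d^{-\kappa}$.

Say that $y\in P_i$ *deviates* on $Z$ if $\deg(y,Z)$ differs from $d_i|Z|/u$ by more than $4\lambda$. By (5.1), at most $|Z|/16$ nodes of a layer deviate on $Z$. Consider the steps of the enumeration from $R$ onward, and put $X_j=X\cap R_j$ and $Z_j=X\cap S_j$. Call a node of a layer *regular* if it is sound and deviates on no $Z_j$. The sets $Z_j$ are disjoint, so each layer has at least $14u/16$ regular nodes.

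Call step $j$ *large* if $|Z_j|\ge|X_j|/\beta$. As long as $|X_j|>\zeta u$, the number $h$ of earlier large steps is less than $g-1$. We show by induction that, during this time, $R_j$ contains all regular nodes of $P_{h+1},\dots,P_g$. This is true at $R$.

Assume it at $R_j$, and put $\mu=d_{h+1}|X_j|/u\ge d^{3/4}$. At least $13u/16$ regular nodes of $P_{h+1}$ do not deviate on $X_j$. Together with $X_j$, they show that
$$\rho^*(R_j)\ge\frac{(13u/16)(\mu-4\lambda)}{2u}\ge\frac\mu4>\sqrt d.\tag{5.2}$$
Let $y\in P_i$ be regular. If $i\ge h+2$, or if $i=h+1$ and step $j$ is not large, then the number of neighbors of $y$ in $S_j$ is at most
$$\frac{d_i|Z_j|}{u}+4\lambda\le\frac\mu\beta+4\lambda<\frac{\mu}{4\alpha}\le\frac{\rho^*(R_j)}{\alpha}.$$
Since $y$ is not loose, it is not in $S_j$. This completes the induction. Thus (5.2) holds whenever $|X_j|>\zeta u$, which proves the lemma. □

### 5.3 The graph

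**Parameters.** Let $C\ge6/\kappa$ be a power of two, and let $A\ge40C^8$ be sufficiently large. Since $H\ge A^{4p}$, we have $p=O(\log H)$ and may assume that $H$ is large in terms of $\alpha$.

Choose powers of two $k\in[\sqrt H,2\sqrt H)$ and $\ell\in[H,2H)$, and put $Q=k^3$. Let $r$ be the largest power of two with $Q^{kr}\le2^{H/2}$; then $Q^{kr}>2^{H/4}$. Define
$$x_j=Q^{kr/C^j}\qquad(0\le j\le3L+2).$$
Since $C^{3L+2}\le C^{8p}\le H^{1/4}\le r$, each $r/C^j$ is an integer. Moreover,
$$x_j\ge2^{10H/A^p}\ge2^{10H^{3/4}}.\tag{5.3}$$
For level $i$, put $\nu_i=x_{3i}$, $r_i=r/C^{3i+2}$, and $N_i=x_{3i+2}=Q^{kr_i}$.

Each of $\ell$, $r_ik!$, and $Q^{r_i}$ is $2^{O(\sqrt H\log H)}$. A product of $O(p)$ such factors is therefore at most $\Gamma=2^{H^{3/5}}$, which is smaller than any fixed positive power of any $x_j$. Every gate of size $u$ below has a pool of exactly $\ell u$ nodes.

**Addresses and cells.** Let $\Pi\subseteq\mathbb Z_Q^k$ be the set of permutations of $(1,\dots,k)$. For distinct $\pi,\pi'\in\Pi$, the Cauchy–Schwarz inequality gives $0<\pi\cdot\pi'<\pi\cdot\pi<Q$ over the integers.

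Let $\mathcal A_i=\Pi^{r_i}$, so that $t_i=(k!)^{r_i}\ge N_i^{1/6}$. A *position* is one of the $N_i$ elements $y=(y_1,\dots,y_{r_i})$ of $(\mathbb Z_Q^k)^{r_i}$. Write
$$\langle y,a\rangle=(y_1\cdot a_1,\dots,y_{r_i}\cdot a_{r_i})\in\mathbb Z_Q^{r_i}.$$
For addresses $a$ and $b$ we then have
$$\langle b,a\rangle=\langle b,b\rangle\quad\text{only if}\quad a=b.\tag{5.4}$$

A unit of level $i$ is a set of $\nu_i$ nodes. It is divided into $2N_iQ^{r_i}$ equal *cells*, named $\mathrm{left}(y,z)$ and $\mathrm{right}(y,z)$ for positions $y$ and $z\in\mathbb Z_Q^{r_i}$. An address $a$ *selects* the cells with $z=\langle y,a\rangle$.

A *test* of the unit is a pair $(e,\pi)$ with $1\le e\le r_i$ and $\pi\in\Pi$. An address *matches* the test if its $e$th component is $\pi$. The *region* of the test is the union of the cells with $z_e\ne y_e\cdot\pi$. The regions of the tests matched by $a$ cover exactly the cells that $a$ does not select.

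**Wires and children.** For $i<L$, let $B_i=\nu_i/(2N_iQ^{r_i}\ell^2\nu_{i+1})$, a positive integer. Divide each left cell into $B_i$ numbered *blocks* of $\ell^2\nu_{i+1}$ nodes. In each right cell, fix $B_i$ disjoint numbered blocks of $\ell\nu_{i+1}$ nodes. The *wire* $(y,j)$ consists of block $j$ of each of the cells $\mathrm{right}(y,z)$. Every address selects exactly one block of each wire.

The unit has $\lfloor N_iB_i/(r_{i+1}k!)\rfloor\ge1$ children, and each test of each child is assigned its own wire. The children together have at most $\nu_i/2$ nodes, and at least $\nu_i2^{-O(\sqrt H\log H)}$.

**Edges.** The edges are those of the following gates, grouped into $\sigma=2L+1$ *stages*.

*Stage $2i+1$, for $0\le i\le L$, selects cells at level $i$.* Its gates have size $\nu_i$ and degree $x_{3i+1}$. For $i\ge1$, take each test of each level-$i$ unit and each block of the wire of that test. Add a gate with the block as pool and the region of the test as target. For $i=0$, add one gate for each test matched by the unit's fixed address, with new nodes as pool and the region as target.

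*Stage $2i+2$, for $0\le i<L$, reads the tables $F_{i+1}$.* Its gates have size $\ell\nu_{i+1}$ and degree $x_{3i+3}$. In each level-$i$ unit, take each address $b\in\mathcal A_i$, each child $c$, and each test of $c$ that $f_c(b)$ does **not** match. If the test has wire $(y,j)$, add a gate with
$$\text{pool: block $j$ of }\mathrm{left}(y-b,\langle y-b,b\rangle),\qquad\text{target: block $j$ of }\mathrm{right}(y,\langle y,b\rangle).$$

No pair of nodes is joined twice. In odd stages the pools are disjoint, and in even stages the two blocks determine the wire and $b$. Thus the graph is simple.

Take $m_0=\lfloor n/(\nu_0(2+r_0\ell))\rfloor\ge1$ and add isolated nodes to reach $n$. The number $n_i=m_i\nu_i$ of nodes at level $i$ satisfies
$$n_i\ge\frac{40\cdot34^{\sigma}Q^{r_L}}{\Gamma}\,n\ge\frac n\Gamma,\tag{5.5}$$
by the bound on products of $O(p)$ factors. The odd stages do not depend on the tables and go in the first segment of the stream. Stage $2i$ goes in the segment of $F_i$.

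**Degrees.** Let $u_s$ and $D_s$ be the size and degree of the gates of stage $s$. Let $\Delta_s$ be the maximum degree of the graph formed by the stages after $s$, so that $\Delta_\sigma=0$. A node lies in at most $\Gamma$ gates of stage $2i+1$ and in at most $N_i$ gates of stage $2i+2$. These stages therefore have maximum degree at most $x_{3i+1}^2$ and $x_{3i+2}^2$, respectively. It follows that for $s\ge1$,
$$\Delta_s\le D_s^{3/C}\le D_s^{\kappa/2}\qquad\text{and}\qquad\alpha\Delta_s\le\sqrt{D_s}.\tag{5.6}$$

**The intended behavior.** Let $\Lambda_0=V$. Obtain $\Lambda_s$ from $\Lambda_{s-1}$ by removing the targets of all stage-$s$ gates whose pools lie in $\Lambda_{s-1}$. Call a stage-$s$ gate *active* if its pool lies in $\Lambda_{s-1}$ and its target meets $\Lambda_{s-1}$.

LEMMA 12. *(a) Within each level-$i$ unit, $\Lambda_{2i+1}$ consists of the cells selected by the unit's address.*

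*(b) Each stage-$s$ pool is contained in $\Lambda_{s-1}$ or disjoint from it. Its nodes lie in no target of stage $s$ and in no gate of a later stage.*

*(c) The active gates of a stage have disjoint pools.*

*(d) A stage-$s$ target has at most $2u_s$ neighbors through edges of later stages.*

PROOF. Statement (a) holds at level 0 by construction. Assume it for a level-$i$ unit with address $a$, and consider an active gate of stage $2i+2$ in this unit, made for address $b$. Both its cells are selected, so $\langle y-b,b\rangle=\langle y-b,a\rangle$ and $\langle y,b\rangle=\langle y,a\rangle$. Subtracting and using (5.4) gives $b=a$. Conversely, all gates made for $a$ are active.

Hence the wire of a test of a child $c$ retains a block in $\Lambda_{2i+2}$ exactly when $a_c=f_c(a)$ matches the test. The next stage removes the regions of these tests, which proves (a) at level $i+1$.

The gates made for one address have disjoint pools, as do all gates of an odd stage. This gives (c). Statement (b) holds because only whole cells and whole blocks are removed, and a block is used as a pool only after all its uses as part of a target.

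For (d), the later neighbors of a target of stage $2i+1$ lie in its unit or in that unit's children. The later neighbors of a target of stage $2i+2$ lie in one child. □

### 5.4 Recovering the pointers

Put $\xi=2^{-H^{2/3}}$.

LEMMA 13. *The final residual of any enumeration with at most $\xi n$ loose nodes determines, by a rule independent of the tables, the addresses of at least $9/10$ of the level-$L$ units.*

PROOF. Let $R^{(s)}$ be the first residual with $\rho^*\le\alpha\Delta_s$. These sets are nested, $R^{(0)}=V$, and $R^{(\sigma)}$ is the final residual. Let
$$J_s=(\Lambda_{s-1}\setminus\Lambda_s)\cap R^{(s)}$$
be the nodes that stage $s$ should have removed but did not. Let $W_0$ be the set of loose nodes. Obtain $W_s$ from $W_{s-1}$ by adding all neighbors of $J_s$ through edges of stages after $s$.

Every node of $R^{(s-1)}\setminus\Lambda_{s-1}$ belongs to one of $J_1,\dots,J_{s-1}$. Therefore:

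($*$) If $v\notin W_{s-1}$, then every stage-$s$ edge from $v$ into $R^{(s-1)}$ ends in $\Lambda_{s-1}$.

**Nodes that should stay.** We claim that if $v\in\Lambda_s\setminus W_s$ lies in no pool of the first $s$ stages, then $v\in R^{(s)}$, and no edge of those stages joins $v$ to $R^{(s)}$.

This is trivial for $s=0$. For $s\ge1$, the claim for $s-1$ applies to $v$. The stage-$s$ edges at $v$ lead to pools of gates whose targets contain $v$. Since $v\in\Lambda_s$, Lemma 12(b) shows that these pools are disjoint from $\Lambda_{s-1}$. By ($*$), none of these edges ends in $R^{(s-1)}$. So $v$ has at most $\Delta_s$ neighbors in $R^{(s-1)}$. As $v$ is not loose, it cannot be deleted while the residual optimum exceeds $\alpha\Delta_s$. This proves the claim.

**Nodes that should go.** Take an active gate of stage $s$ and a node $v\notin W_{s-1}$ of its pool. By Lemma 12(b) and the claim, $v$ lies in $R^{(s-1)}$ and has only stage-$s$ edges there. By ($*$), these edges belong to active gates, and by Lemma 12(c) they belong to this gate. Thus $v$ is sound at $R^{(s-1)}$.

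Every node of $J_s$ lies in the target of an active gate. We divide the active gates into two kinds.

- *Gates with at most $u_s/16$ pool nodes in $W_{s-1}$.* There are at most $n/u_s$ of them. By Lemma 11 and (5.6), they contribute at most $D_s^{-\kappa}n$ nodes to $J_s$. These nodes add at most $D_s^{-\kappa/2}n$ nodes to $W_s$. By (5.3), both numbers are at most $\xi n$.
- *The other gates.* There are at most $16|W_{s-1}|/u_s$ of them. They contribute at most $16|W_{s-1}|$ nodes to $J_s$ and, by Lemma 12(d), at most $32|W_{s-1}|$ nodes to $W_s$.

By induction, $|J_s|$ and $|W_s|$ are at most $34^s\xi n$.

**Decoding.** Nodes at level $L$ lie in no pool and occur only in stage $\sigma$. On this level, $R^{(\sigma)}$ and $\Lambda_\sigma$ can therefore differ only inside $J_\sigma\cup W_\sigma$. By (5.5) and $\xi\le1/\Gamma$, they differ in at most $n_LQ^{-r_L}/20$ nodes.

For distinct addresses $a$ and $a'$, the map $y\mapsto\langle y,a\rangle-\langle y,a'\rangle$ is a nonzero homomorphism, so it vanishes on at most half of the positions. The node sets selected by $a$ and $a'$ thus differ in at least $\nu_LQ^{-r_L}$ nodes.

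In each unit, guess the address whose selected set is nearest to the final residual. By Lemma 12(a), a wrong guess requires at least $\nu_LQ^{-r_L}/2$ differences in that unit. This can happen in at most $m_L/10$ units. □

PROOF OF THEOREM 8. Suppose the algorithm uses $M$ bits, and run it on the graph built from random tables. By Lemma 13, the expected fraction of level-$L$ addresses recovered is at least $\frac23\cdot\frac9{10}=\frac35$. Since $t_L\ge10$, Lemma 10 gives $B\ge\Phi/(4p^2)$. Also $\log t_i\le\nu_i$, so $B\le pLM+n$.

Let $x=x_{3L+2}$. By (5.5), for every $i\ge1$,
$$m_it_{i-1}=\frac{n_it_{i-1}}{\nu_i}\ge\frac n\Gamma N_{i-1}^{1/6-1/C}\ge\frac n\Gamma x^{1/8}.$$
Using (5.3), we conclude that
$$M\ge\frac{n}{pL}\Big(\frac{x^{1/8}}{4p^2\Gamma}-1\Big)\ge nx^{1/10}\ge n\,2^{H/A^p}.\qquad\square$$

## 6. CONCLUSIONS

The densest subgraph algorithm of [9] has been improved to a single pass, but the enumeration proposed alongside it does not admit the same improvement in general. With near-linear memory, cohesive enumeration of a simple graph takes $\Theta(\log\log n)$ passes for every constant factor above one. The same bound holds for the density guarantee alone when $\epsilon=2^{-(\log n)^\delta}$, for fixed $0<\delta\le2/3$, and the memory is $n\cdot\mathrm{poly}(\log n/\epsilon)$.

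Two cases are not settled. If only density is required and $\epsilon$ is constant, an algorithm has enough padding to absorb the lower levels of our graph, and we do not know whether a constant number of passes suffices. For weighted graphs our lower bound still applies, but our algorithm does not, since a node sample can miss a single heavy edge.
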